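# Is the nonlinearity of a white-noise-driven integrate & fire neuron uniquely determined by rate and CV?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Integrate & fire (IF) models are often tested against the firing rate and the coefficient of variation (CV) of the interspike interval, measured as functions of the mean $\mu$ of a noisy input of intensity $D$. We ask how many such curves are needed to fix the model when the noise is white and the nonlinearity is an unknown function.

One rate curve is not enough. For every $D$ outside a discrete set, infinitely many real-analytic, asymptotically linear nonlinearities give exactly the rate of the leaky IF neuron at all $\mu$.

Two curves, known exactly on an interval of $\mu$, are enough for every model that has finite reset and threshold and whose current approaches a linear leak exponentially fast at negative voltages. This covers the leaky model and the exponential model with finite threshold. The curves may be rate and CV at one noise intensity, or the rates at two. They identify the model, up to a shift of the voltage axis, among all IF models with continuous nonlinearity and finite reset and threshold. The same holds for the perfect IF neuron. For the quadratic IF neuron we prove uniqueness among its smooth, rapidly decreasing perturbations.

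## 1 Introduction

The stationary response to a noisy current is one of the main links between IF neurons and experiment. Rate curves of cortical cells have been recorded at several noise levels and fitted by IF models (Rauch et al., 2003), and the fitted curves enter mean-field theories of networks (La Camera et al., 2008). The standard example is the rate of the leaky model, known as the Siegert formula (Siegert, 1951).

Vilela and Lindner (2009a) studied whether a given rate and CV fix the input $(\mu,D)$ of the perfect (PIF), leaky (LIF) and quadratic (QIF) models. Their purpose was to tune different models to the same rate and CV and then compare them (Vilela and Lindner, 2009b). This makes two models agree at one operating point. Can two different models agree along a whole curve of operating points? In particular, must a neuron that obeys the Siegert formula at every $\mu$ be an LIF? If not, does its CV reveal the difference?

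Earlier work on recovering the nonlinearity uses other data. Badel et al. (2008) extract it from intracellular voltage traces. Bal and Chou (2004) use the complete first-passage-time distribution on a bounded interval, and obtain uniqueness from one distribution if the drift is already known on half of the interval. Fok and Chou (2010) show numerically that distributions measured under several conditions improve the reconstruction. In force spectroscopy, where the applied force plays the part of $\mu$, escape rates are fitted by potentials with a few parameters (Dudko et al., 2006). We are not aware of a uniqueness theorem for an unknown nonlinearity that uses only the first two moments, or of an exact nonlinear counterpart of the LIF.

We show that the Siegert formula does not characterize the LIF, except possibly at a discrete set of noise intensities. A second curve does characterize it, and likewise every model with finite reset and threshold whose leak is linear up to an exponentially small error at negative voltages. All results concern exact data. Sec. 2 introduces the models and a general consequence of equal rates. Secs. 3–5 treat the PIF, LIF and QIF; each first exhibits an ambiguity and then proves uniqueness. Open points are collected in sec. 6.

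## 2 Models and firing statistics

### 2.1 Definition of the models

The voltage obeys

$$\dot v=f(v)+\mu+\sqrt{2D}\,\xi(t),\tag{1}$$

where $\xi$ is unit white Gaussian noise. On reaching $v_{th}$ it is reset to $v_r$. The interspike interval (ISI) $T$ is the passage time from $v_r$ to $v_{th}$.

Except in sec. 5, a *model* consists of finite values $v_r<v_{th}$ and any continuous $f$ on $(-\infty,v_{th}]$. A shift of the voltage axis does not affect spike times, so we use the depth $x=v_{th}-v\ge0$ and put

$$L=v_{th}-v_r,\qquad F(x)=f(v_{th}-x).$$

Two models are *identical* if they have the same $L$ and $F$.

The PIF has $f=0$ and the LIF has $f=-v$. We call a model *ohmic* if, for some $\gamma,\epsilon>0$ and some $v_0$,

$$f(v)=-\gamma(v-v_0)+O(e^{\epsilon v})\qquad(v\to-\infty).\tag{2}$$

This places no restriction on $f$ in any bounded voltage range. The LIF is ohmic, and so is the exponential IF model (Fourcaud-Trocmé et al., 2003) with finite threshold.

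### 2.2 Measures

Set $z=-\mu/D$ and

$$W(x)=\int_0^xF,\quad g=e^{W/D},\quad h=\frac1g,\quad G(z)=\int_0^Lg(x)e^{-zx}dx,\quad H(x)=\int_x^\infty h(y)e^{zy}dy.$$

The rate is $1/\langle T\rangle$, and $CV^2=\langle\Delta T^2\rangle/\langle T\rangle^2$. The classical quadratures (Siegert, 1951; Lindner et al., 2003) read

$$D\langle T\rangle=\int_0^Lg(x)e^{-zx}H(x)\,dx,\tag{3}$$

$$D^2\langle\Delta T^2\rangle=2\int_0^Ldx\,g(x)e^{-zx}\int_x^\infty dy\,g(y)e^{-zy}H(y)^2.\tag{4}$$

A constant factor in $g=1/h$ cancels in both. Eq. (3) can be rewritten as

$$D\langle T\rangle=\int_0^\infty e^{z\ell}A(\ell)\,d\ell,\qquad A(\ell)=\int_0^Lg(x)h(x+\ell)\,dx.\tag{5}$$

Two models have the *same rate at* $D$ if their mean ISIs are finite and equal on some open interval of $\mu$. They have the *same rate and CV at* $D$ if this also holds for the variances. Both (3) and (4) are Laplace transforms of positive measures, so equality on an interval implies equality for all $\mu$. In particular, having the same rate is equivalent to having the same function $A$. It forces the same $L=A(0)$.

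We say that two models **share two curves** if they have the same rate and CV at one noise intensity, or the same rate at two different noise intensities.

We will also use

$$p(y)=\frac{g(y)e^{-zy}H(y)}D,\qquad \rho(y)=\frac{h(y)e^{zy}}D\int_0^{\min(y,L)}g(x)e^{-zx}dx.$$

Changing the order of integration gives

$$\langle T\rangle=\int_0^\infty\rho,\qquad-\partial_\mu\langle T\rangle=\int_0^\infty\rho p,\qquad\langle\Delta T^2\rangle=2D\int_0^\infty\rho p^2.\tag{6}$$

### 2.3 General relation between two models with the same rate

Write $\hat\varphi(z)=\int_0^\infty\varphi(s)e^{-zs}ds$, and let $*$ denote convolution on $[0,\infty)$. We need the following known fact.

**Lemma 1** (Simon, 1999, Lemma A.2.1). *If $\varphi\in L^1(0,R)$ and $\int_0^R\varphi(s)e^{-zs}ds=O(e^{-Rz})$ as $z\to+\infty$, then $\varphi=0$ a.e. on $[0,R]$.*

Applying it on each shorter interval gives the same conclusion when $\varphi$ is exponentially bounded and $\hat\varphi(z)=O(ze^{-Rz})$. In sec. 4.2 we combine this lemma with Volterra equations, a strategy taken from the local Borg–Marchenko theorem (Gesztesy and Simon, 2000).

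**Lemma 2.** *Let model 1 be ohmic, and let model 2 have the same rate at $D$. Then there are exponentially bounded functions $c,\tilde c$ on $[0,\infty)$ such that*

$$c+\tilde c+c*\tilde c=0,\qquad G_2=(1+\hat c)\,G_1\quad\text{for large }z,\tag{7}$$

$$\tilde c+\tilde c*g_2'=g_1'-g_2'\quad\text{a.e. on }[0,L],\tag{8}$$

$$h_2(x)=h_1(x)+\int_0^\infty\tilde c(s)h_1(x+s)\,ds\quad\text{for }x\ge0.\tag{9}$$

*Proof.* Since $A'(0)=-W(L)/D$, we have $g_1(L)=g_2(L)$. Let

$$\nu_j=\delta_0+1_{[0,L]}g_j'-g_j(L)\delta_L,$$

so that $\hat\nu_j=zG_j$. The difference $\nu_2-\nu_1$ is a bounded function.

Consider the convolution algebra of measures with norm $\int e^{-Ms}|\nu|(ds)$. For large $M$ we have $\|\nu_j-\delta_0\|<1$, so $\nu_j$ is invertible. Define

$$c=(\nu_2-\nu_1)*\nu_1^{-1},\qquad\tilde c=(\nu_1-\nu_2)*\nu_2^{-1}.$$

These functions are $O(e^{Ms})$ and satisfy (7) and (8).

The algebra acts on $L^1(e^{Mx}dx)$ by $(\nu\star h)(x)=\int h(x+s)\nu(ds)$. Both $h_j$ lie in this space, because the common mean ISI is finite for every $z$. Integration by parts gives $\nu_j\star h_j=-A'$ for $j=1,2$. Hence $h_2=(\nu_2^{-1}*\nu_1)\star h_1$, which is (9). ∎

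## 3 Perfect integrate & fire neuron

For the PIF with $\mu>0$,

$$A\equiv L,\qquad\langle T\rangle=L/\mu,\qquad\langle\Delta T^2\rangle=2DL/\mu^3.$$

### 3.1 A different model with the rate of the PIF

The following profile will also be the building block for the LIF:

$$\eta(t)=1+Be^{-t}\sin t,\qquad 0<B<B_*=\sqrt2\,e^{5\pi/4}.$$

It is positive on $[0,\infty)$. For $t_1=2\pi$, and also for $t_1=\infty$, one can choose $B$ so that

$$\int_0^{t_1}\frac{e^{-(1\pm i)t}}{\eta(t)}\,dt=0.\tag{10}$$

Indeed, $\int_0^{t_1}e^{-t}\sin t\,dt/\eta$ is positive at $B=0$. It tends to $-\infty$ as $B\uparrow B_*$, since $\eta$ then acquires a double zero at $5\pi/4$. So it vanishes for some $B$. The cosine integral vanishes with it, because $\int_0^{t_1}\eta'/\eta=0$.

Take $t_1=2\pi$ and $h(x)=\eta(2\pi x/L)$. By (10), $A(\ell)$ is constant, hence equal to $L$. Thus, for any $D$, the nonzero current $F=-Dh'/h$ gives exactly the rate of the PIF at that noise intensity.

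### 3.2 Uniqueness of the model for two given curves for the PIF

**Theorem 1.** *A model that shares two curves with the PIF is identical to it.*

*Proof.* Suppose the rates agree at $D$ and $D'$. For each $\ell\ge0$, the convex function

$$\beta\mapsto\int_0^Le^{-\beta[W(x+\ell)-W(x)]}dx$$

equals $L$ at the three points $0$, $1/D$ and $1/D'$. It is therefore not strictly convex, so the bracket vanishes identically. Hence $F=0$.

Suppose instead that rate and CV agree. By (6) and the Cauchy–Schwarz inequality,

$$\langle T\rangle\langle\Delta T^2\rangle\ge2D\,(\partial_\mu\langle T\rangle)^2.$$

This is the Cramér–Rao bound for $\mu$. The moments of the PIF give equality, so $p$ is constant. Since $Dp'=(F+\mu)p-1$, the function $F$ is constant, and the rate shows that it is zero. ∎

## 4 Leaky integrate & fire neuron

### 4.1 Different models with the rate of the LIF

**Theorem 2.** *Fix $v_r<v_{th}$. There is a possibly empty set of exceptional noise intensities, finite in every interval $[D_0,\infty)$ with $D_0>0$, such that the following holds for all other $D>0$. Infinitely many real-analytic functions $f$ on $(-\infty,v_{th}]$, with $f(v)+v\to0$ as $v\to-\infty$, give exactly the rate of the LIF at noise intensity $D$ for all real $\mu$.*

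Shift $\mu$ and measure $x$ in units of $\sqrt D$. Then $D=1$, the length $L$ becomes $(v_{th}-v_r)/\sqrt D$, and the LIF has $h_0=1/g_0=e^{-x^2/2}$. Denote its functions $G$ and $A$ by $G_0$ and $A_0$.

Let $S(\sigma,\phi)=\{z:|\arg(z-\sigma)|\le\phi\}$, and let $\Gamma(\sigma,\phi)$ be its boundary, oriented upwards. For $\pi/4<\phi<\pi/2$ and a polynomially bounded function $\Phi$ on such a contour $\Gamma$, define

$$\mathcal I_\Gamma[\Phi](x)=\frac1{i\sqrt{2\pi}}\int_\Gamma\Phi(z)e^{z^2/2-zx}dz.$$

This is entire in $x$, and $\mathcal I_\Gamma[1]=h_0$.

Let $g>0$ be given on $[0,L]$, with transform $G$. Suppose that $G_0/G$ is bounded on $\Gamma$ and that $G(\lambda)=0$. For any complex $b$, the function

$$h(x)=\mathcal I_\Gamma[G_0/G](x)+\mathrm{Re}(be^{-\lambda x})\tag{11}$$

then satisfies

$$\int_0^Lg(x)h(x+\ell)\,dx=\mathcal I_\Gamma[G_0](\ell)=A_0(\ell).\tag{12}$$

It therefore defines a model $F=-h'/h$ with the rate of the LIF, provided that $h=1/g$ on $[0,L]$ and $h>0$ on $[0,\infty)$.

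The proof has three steps. We insert a thin copy of $\eta$ at the threshold, solve the condition $h=1/g$, and verify positivity.

#### 4.1.1 A boundary layer at the threshold

From now on $B$ is chosen so that (10) holds with $t_1=\infty$. Put

$$Z(\zeta)=\zeta\int_0^\infty\frac{e^{-\zeta t}}{\eta(t)}dt=1+\int_0^\infty(1/\eta)'e^{-\zeta t}dt.\tag{13}$$

The second form is analytic for $\mathrm{Re}\,\zeta>-1$. It equals 1 at the origin and tends to 1 at infinity in $\mathrm{Re}\,\zeta\ge0$.

In Appendix A we prove that, for some $\phi\in(\pi/4,\pi/2)$, *the only zeros of $Z$ in $S(0,\phi)$ are simple zeros at $1\pm i$.* The diagonal position of these zeros matters, because $e^{z^2/2}$ has modulus one on the diagonal.

Fix this $\phi$ and some $\phi'\in(\pi/4,\phi)$. Let $\mathbb D_\pm$ be closed discs about $1\pm i$ in the interior of $S(0,\phi)$, of radius $\varrho\le1/4$ with $2\arcsin\varrho<\phi-\phi'$.

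Let $N=\sqrt{2\pi n}$, where $n$ is a large integer. Our unknown is $X=(k,b,\omega)$ in the real Banach space $C^1[0,L]\times\mathbb C^2$. It ranges over a small closed ball about $X_0=(h_0,iB,1+i)$. Set

$$\lambda=N\omega,\qquad E(x)=\mathrm{Re}(be^{-\lambda x}),\qquad g=\frac1{k+E}\quad\text{on }[0,L].$$

All estimates below are uniform in the ball.

At $X_0$ we have $k(0)+E(x)=\eta(Nx)$. Throughout the ball, $|E|+|E'|/N\le Ce^{-Nx/2}$. Hence $k(0)+E$ and $k+E$ are bounded below by a positive constant for large $N$. Write

$$g=\frac1k+\Big(\frac1{k(0)+E}-\frac1{k(0)}\Big)+e.$$

Then $e(0)=0$ and $|e'|\le C(|E|+x|E'|)$, so $\int_0^L|e'|=O(1/N)$.

Let $G^{(k)}$ be the transform of $1/k$ over $[0,L]$. Let $Z_X$ be defined by the first form of (13), with $k(0)+\mathrm{Re}(be^{-\omega t})$ in place of $\eta(t)$. Integration by parts shows that $Z_X$ is bounded and analytic on $\mathrm{Re}\,\zeta\ge-1/2$, that it depends smoothly on $X$ in the supremum norm, and that $Z_X(0)=1/k(0)$. It also gives

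$$zG(z)=zG^{(k)}(z)+Z_X(z/N)-Z_X(0)+O(1/N)\qquad(\mathrm{Re}\,z\ge0).\tag{14}$$

Since $zG^{(k)}=1/k(0)+O(1/\mathrm{Re}\,z)$, it follows that

$$zG(z)=Z_X(z/N)+O(1/N+1/\mathrm{Re}\,z).\tag{15}$$

Now fix $\sigma$ large and the ball small, and put $\Gamma=\Gamma(\sigma,\phi)$. For all large $N$, the following hold on $S(\sigma,\phi)$ with constants independent of $N$:

- $|zG_0|$ and $|zG^{(k)}|$ lie between two positive constants.
- The same is true of $|zG|$ outside the discs $N\mathbb D_\pm$, which lie in the interior of $S(\sigma,\phi)$.
- By Rouché's theorem, $G$ has exactly one zero, a simple one, in each of these discs.

#### 4.1.2 Solution of the consistency equations

Let $\Pi$ denote the average over $[0,L]$. We solve the system

$$k-\mathcal I_\Gamma[G_0/G]+h_0\,\Pi(kg_0-1)=0\quad\text{on }[0,L],\tag{16}$$

$$\lambda G(\lambda)=0,\tag{17}$$

$$\omega^2-2i-\frac2{N^2}\log\frac QN=0,\qquad Q=\frac{Nb\,(zG)'(\lambda)}{2\sqrt{2\pi}\,\lambda G_0(\lambda)}.\tag{18}$$

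The last term of (16) fixes the free constant factor in $g$. By (15) and Cauchy's estimate, $Q$ stays close to $iBZ'(1+i)/(2\sqrt{2\pi})\ne0$. We can thus fix a branch of $\log Q$.

Write the system as $\mathcal F(X)+\mathcal E_N(X)=0$, where

$$\mathcal F(X)=\Big(k-\mathcal I_\Gamma[G_0/G^{(k)}]+h_0\,\Pi(kg_0-1),\ \ Z_X(\omega),\ \ \omega^2-2i\Big).$$

By (14), $|zG-zG^{(k)}|\le C(1+|z|)/N$ on $\Gamma$. So the first component of $\mathcal E_N$ is $O(1/N)$ in $C^2[0,L]$. The other two are $O(1/N)$ by (15) and (18). Thus $\mathcal E_N$ is a continuous compact map that tends to zero uniformly.

The map $\mathcal F$ is continuously differentiable and vanishes at $X_0$. Its first component depends only on $k$ and its third only on $\omega$. Its derivative at $X_0$ is therefore invertible if the three diagonal blocks are.

- The $\omega$-block is multiplication by $2(1+i)$.
- The $b$-block is the real-linear map $b'\mapsto-\int_0^\infty e^{-(1+i)t}\,\mathrm{Re}(b'e^{-(1+i)t})\,\eta^{-2}dt$. Multiplying its value by $b'\neq0$ and taking the real part gives a negative number. Hence it is invertible.
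- The $k$-block is invertible for all $L$ outside a set that is finite in every bounded interval, as we show in Appendix B. This defines the exceptional noise intensities.

For nonexceptional $L$, the map $\mathcal F$ has a local inverse. Schauder's theorem, applied to $X\mapsto\mathcal F^{-1}(-\mathcal E_N(X))$, gives a solution $X_N$ for every large $n$. Moreover, $X_N\to X_0$.

Multiply (16) by $g$ and integrate over $[0,L]$. The first term gives $L$ by (17), and the second gives $-A_0(0)=-L$ by (12). Hence $\Pi(kg_0-1)=0$, and the function (11) equals $k+E=1/g$ on $[0,L]$.

Finally, $e^{iN^2}=1$. Eqs. (17) and (18) therefore give

$$b=2\sqrt{2\pi}\,e^{\lambda^2/2}\,G_0(\lambda)/G'(\lambda).\tag{19}$$

#### 4.1.3 Proof of positivity

The function $\Phi=G_0/G$ has exactly two poles in $S(\sigma,\phi)$, at $\lambda$ and $\bar\lambda$. By (19), the last term of (11) is precisely what $\mathcal I_\Gamma[\Phi]$ gains when $\Gamma$ is moved to the right across them.

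Let $x\ge2\sigma$. Seen from $x$, each disc $N\mathbb D_\pm$ subtends an angle smaller than $\phi-\phi'$. We can thus choose $\theta\in\{\phi,\phi'\}$ so that $\Gamma(x,\theta)$ misses both discs, and move $\Gamma$ to this contour. If the poles are crossed, the last term of (11) is absorbed. If they are not, then $\mathrm{Re}\,\lambda\ge x$ and that term is $O(e^{-x^2})$. In both cases,

$$\frac{h(x)}{h_0(x)}=\frac1{i\sqrt{2\pi}}\int_{\Gamma(0,\theta)}\Phi(x+u)e^{u^2/2}du+O(e^{-x^2/2}).\tag{20}$$

The disc $|z-x|\le x/4$ lies in $S(\sigma,\phi)$ and misses $N\mathbb D_\pm$. So $\Phi$ is uniformly bounded on this disc as well as on the contour. By Cauchy's estimate, $|\Phi(x+u)-\Phi(x)|\le C|u|/x$ in (20). Therefore

$$h(x)/h_0(x)=\Phi(x)+O(1/x)$$

uniformly in $N$.

For real $x$ we have $\Phi(x)\ge\min_{[0,L]}(g_0/g)$, which has a positive lower bound independent of $N$. Hence $h>0$ beyond some point $x_1>L$ independent of $N$. On $[L,x_1]$, dominated convergence in (11) gives $h\to h_0$ uniformly as $N\to\infty$. On $[0,L]$ we have $h=1/g$. So $h>0$ everywhere for large $N$.

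The model $F=-h'/h$ is real-analytic and has the rate of the LIF. For fixed $N$ and $x>\mathrm{Re}\,\lambda$, the quantity $(h'+xh)/h_0$ equals the integral term of (20) with an extra factor $-u$ in the integrand. It is $O(1/x)$, since $\int ue^{u^2/2}du=0$. Thus $F(x)-x\to0$.

Lastly, $F(0)\sim-BN$ as $N\to\infty$, so infinitely many of these models are distinct. This proves Theorem 2. ∎

### 4.2 Uniqueness of the model for two given curves for the LIF and other ohmic models

**Theorem 3.** *A model that shares two curves with an ohmic model is identical to it.*

Only one of the two models, say model 1, is assumed to be ohmic. We first work out what equal rates imply far below threshold, and then use the second curve to show that the kernels of Lemma 2 vanish.

After a common shift of $\mu$, we have $F_1(x)=\gamma x+O(e^{-\epsilon x})$. With $a=\gamma/D$, this gives

$$g_1(x)=\mathrm{const}\cdot e^{ax^2/2}\big(1+O(e^{-\epsilon x})\big).\tag{21}$$

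Suppose that $\tilde c=0$ a.e. on $[0,s_0]$, where $s_0=0$ is allowed. Dividing (9) by $h_1$ and using (21), we obtain, as $x\to\infty$,

$$\frac{h_2(x)}{h_1(x)}=1+\int_0^R\tilde c(s)e^{-as^2/2}e^{-axs}ds+O(e^{-aRx}),\qquad R=s_0+\frac\epsilon a.\tag{22}$$

In particular $h_2/h_1\to1$. Hence both $g_j$ lie between constant multiples of $e^{ax^2/2}$.

#### 4.2.1 Rate and CV at one noise intensity

The additional information lies in the approach to Poissonian firing as $\mu\to-\infty$, that is, as $z\to+\infty$.

Fix $R_1>L$. For either model, $H(0)$ is of order $e^{z^2/2a}$. So $H(y)/H(0)=1+O(e^{R_1z-z^2/2a})$ for $y\le R_1$. For $R_1\le y\le z/a$ we have $g(y)e^{-zy}\le Ce^{-R_1z}$. For $y\ge z/a$ we have $H(y)\le Ch(y)e^{zy}$. Hence

$$\int_{R_1}^\infty g(y)e^{-zy}H(y)^2dy\le Cze^{-R_1z}H(0)^2+CH(0).$$

Inserting these estimates into (3) and (4) yields

$$\tfrac12(1+CV^2)\,G(z)=\int_0^{R_1}g(y)e^{-zy}dy+O(ze^{-R_1z}).$$

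The two CVs are equal, and $G_2=(1+\hat c)G_1$. Since $R_1$ is arbitrary, Lemma 1 gives

$$g_2=g_1+c*g_1\quad\text{on }[0,\infty).\tag{23}$$

The rate alone gives this relation only on $[0,L]$.

Assume that $c$ is not zero a.e., and let $[0,s_0]$ be the largest initial interval on which it vanishes a.e. By (7), $\tilde c$ vanishes there too. Take $R$ as in (22). Dividing (23) by $g_1$ gives

$$\frac{g_2(x)}{g_1(x)}=1+\int_0^Rc(s)e^{as^2/2}e^{-axs}ds+O(e^{-aRx}).\tag{24}$$

Here the range $R\le s\le x$ of the convolution contributes $O(e^{-aRx})$, because on that range

$$-xs+\tfrac12s^2\le-xR+\tfrac12R^2-\tfrac12(s-R)(x-R).$$

The product of (22) and (24) is 1. Apply Lemma 1 in the variable $ax$ and multiply the resulting identity by $e^{as^2/2}$. For a.e. $s\in[0,R]$, this gives

$$e^{as^2}c(s)+\tilde c(s)+\int_0^se^{asu}c(u)\tilde c(s-u)\,du=0.$$

Subtracting the first identity in (7) leaves

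$$(e^{as^2}-1)\,c(s)=-\int_0^s(e^{asu}-1)\,c(u)\tilde c(s-u)\,du.$$

Since $a>0$, it follows that $|c(s)|\le C\int_0^s|c|$. Gronwall's inequality gives $c=0$ a.e. on $[0,R]$, which contradicts $R>s_0$. So $c=0$, and $g_1=g_2$ by (23).

#### 4.2.2 Rates at two noise intensities

Let the intensities be $D<D'$, with kernels $\tilde c_D$ and $\tilde c_{D'}$. Put

$$V=W_2-W_1,\qquad d(s)=\int_0^s|F_2-F_1|,\qquad s_0=\max\{s\le L:d(s)=0\}.$$

The left side of (22) is $e^{-V/D}$. By the Volterra equation (8), either kernel vanishes a.e. on $[0,s]\subset[0,L]$ exactly when $s\le s_0$.

If $s_0=L$, then $G_1=G_2$. So $c=\tilde c=0$ by (7), and $h_1=h_2$ by (9). We exclude the two other cases.

*The case $0<s_0<L$.* Eq. (22) at $D$ gives $V(x)=O(e^{-\gamma s_0x/D})$. Insert this into (22) at $D'$. Lemma 1 shows that $\tilde c_{D'}$ vanishes a.e. up to

$$\min\big(s_0D'/D,\ s_0+\epsilon D'/\gamma\big)>s_0,$$

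a contradiction.

*The case $s_0=0$.* Let $\kappa_D(u)=a^{-1}\tilde c_D(u/a)e^{-u^2/2a}$ on $[0,\epsilon]$, and zero elsewhere. Eq. (22) becomes

$$e^{-V(x)/D}=1+\hat\kappa_D(x)+O(e^{-\epsilon x}).$$

Taking logarithms,

$$-V(x)=D\,\hat l_D(x)+O(e^{-\epsilon x}),\qquad l_D=\sum_{j\ge1}\frac{(-1)^{j-1}}j\,\kappa_D^{*j},$$

where $l_D$ is exponentially bounded. The same holds at $D'$. So Lemma 1 gives $Dl_D=D'l_{D'}$ a.e. on $[0,\epsilon]$.

Let $\|\cdot\|_u$ be the norm of $L^1(0,u)$, which is submultiplicative under convolution. As $u\to0$,

$$\|l_D\|_u\sim\|\kappa_D\|_u\sim\|\tilde c_D\|_{u/a}\sim\|g_1'-g_2'\|_{u/a}\sim\frac{d(Du/\gamma)}D.$$

The third relation follows from (8). The last follows from $|V|\le d$ and

$$g_2'-g_1'=g_2V'/D+g_1'(e^{V/D}-1).$$

With $\vartheta=D/D'<1$, we conclude that $d(\vartheta s)/d(s)\to1$ as $s\to0$. For a small fixed $s$, it follows that $d(\vartheta^js)\ge\vartheta^{j/2}d(s)>0$ for all $j$. This contradicts the bound $d(\vartheta^js)\le C\vartheta^js$, and Theorem 3 is proved. ∎

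## 5 Quadratic integrate & fire neuron

The QIF has $f=v^2$, $v_r=-\infty$ and $v_{th}=\infty$. We compare it with the models $f=v^2+q(v)$ that have the same reset and threshold, where $q$ is a Schwartz function.

As functions of the voltage, $p$ and $\rho$ are now the solutions of

$$Dp'+(f+\mu)p=1,\qquad-D\rho'+(f+\mu)\rho=1\tag{25}$$

that vanish at $\pm\infty$. With integrals over the real line, $\langle T\rangle=\int p=\int\rho$ and $\langle\Delta T^2\rangle=2D\int\rho p^2$. Both moments are again Laplace transforms of positive measures, so agreement on an interval of $\mu$ extends to all $\mu$.

### 5.1 Mirror symmetry of rate and CV

Infinite boundaries bring in the known symmetry of escape problems under inversion of the potential (Risken, 1989). Replacing $f(v)$ by $f(-v)$ exchanges $p(v)$ and $\rho(-v)$. By (25), $D(\rho p)'=\rho-p$. Multiplying by $\rho p$ and integrating gives $\int\rho p^2=\int\rho^2p$.

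So a model and its mirror image have the same rate and CV for all $\mu$ and $D$. These statistics cannot identify a model whose $q$ is not even.

### 5.2 Uniqueness of the model for two given curves for the QIF

**Theorem 4.** *Let $q$ be a Schwartz function. If the model $f=v^2+q$, with infinite reset and threshold, shares two curves with the QIF, then $q=0$.*

*Proof.* We use expansions at large $\mu$, in the manner of the trace formulas of inverse spectral theory.

The solution operator $\mathcal S_f$ of the first equation in (25) has a kernel supported on $u<v$ and bounded there by $D^{-1}e^{-(\mu+\min f)(v-u)/D}$. Its norm is therefore $O(1/\mu)$ in every supremum norm with weight $(1+|v|)^j$, $j\in\mathbb Z$. With $P_0=1$ and $P_{j+1}=-DP_j'-fP_j$,

$$p=\sum_{j=0}^4\mu^{-j-1}P_j+\mu^{-5}\mathcal S_fP_5.$$

Explicitly,

$$P_1=-f,\qquad P_2=f^2+Df',\qquad P_3=-f^3-3Dff'-D^2f'',$$

$$P_4=f^4+6Df^2f'+D^2(4ff''+3f'^2)+D^3f'''.$$

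The function $\rho$ has the same expansion with $D$ replaced by $-D$ in the $P_j$.

Let $\delta$ denote the difference from the QIF. Each $\delta P_j$ is a Schwartz function, and $\mathcal S_f-\mathcal S_{v^2}=-\mathcal S_f\,q\,\mathcal S_{v^2}$. Hence the difference of the remainders is $O(\mu^{-6})$ times any negative power of $1+|v|$. The expansions of $\delta p$ and $\delta(\rho p^2)$ can thus be integrated term by term, and total derivatives drop out.

Apart from powers of $f$ and total derivatives, the only contribution to $\rho p^2$ through order $\mu^{-7}$ is $\mu^{-7}D^2(18ff''+8f'^2)$. Put

$$I_j=\int(f^j-v^{2j}),\qquad J=\int(f'^2-4v^2)=\int q'^2-4I_1.$$

Then

$$\delta\langle T\rangle=\sum_{j=1}^4\frac{(-1)^jI_j}{\mu^{j+1}}-\frac{D^2J}{\mu^5}+O(\mu^{-6}),$$

$$\frac{\delta\langle\Delta T^2\rangle}{2D}=\sum_{j=1}^4\binom{j+2}2\frac{(-1)^jI_j}{\mu^{j+3}}-\frac{10D^2J}{\mu^7}+O(\mu^{-8}).$$

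Equal rates give $I_1=0$ and $I_4=D^2J$. A second noise intensity gives $I_4=D'^2J$, whereas equal CVs give $15I_4=10D^2J$. In either case $J=0$. Thus $\int q'^2=0$, and $q=0$. ∎

## 6 Conclusions

Outside a discrete set of noise intensities, exact agreement with the Siegert formula at every mean input does not show that a neuron has a linear leak. The models of Theorem 2 have this rate curve although their current is strongly nonlinear near threshold. By Theorem 3, each of them differs from the LIF in its CV curve, and also in its rate curve at every other noise intensity. More generally, two stationary curves determine an ohmic model completely, including the current below the reset.

Some condition on $f$ is needed in Theorem 3. If $F$ has period $L$, the outer integrands of (3) and (4) are periodic, as is familiar from diffusion in tilted periodic potentials (Reimann et al., 2001). All translates $F(x+s)$ then have the same rate and CV for every input.

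Several questions remain open. We have not shown that the exceptional set in Theorem 2 is empty, and we do not know whether a monotone nonlinear $f$ can reproduce the Siegert formula. We also do not know how far condition (2) can be weakened, or whether Theorem 4 extends to perturbations that do not decay. Finally, the uniqueness proofs continue the data to extreme values of $\mu$ and give no stability bound for noisy measurements.

## Appendix A. Zeros of the transform of the boundary layer

The function $Z$ has finitely many zeros in $\mathrm{Re}\,\zeta\ge0$. It therefore suffices to show that the analytic function

$$Y(\zeta)=\frac{Z(\zeta)}{(\zeta-1)^2+1}$$

has no zero in $S(0,\pi/4)$. We show that $Y$ avoids $(-\infty,0]$ on the boundary of every large truncation of this sector. The argument principle then gives the claim.

We have $Y(0)=1/2$, and $Y\sim\zeta^{-2}$ on the large arc. By conjugation symmetry, only the ray $\zeta=s(1+i)$ remains.

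**The segment $0<s<1$.** Eq. (10) gives $\int_0^\infty(1-1/\eta)=0$. Since $\log y>1-1/y$ for $y\ne1$, we have $\int_0^\infty\log\eta>0$. Using $y-1\ge\log y$,

$$-B\,\mathrm{Im}\frac{Z(\zeta)}\zeta=\int_0^\infty\frac{\eta(st)-1}{\eta(t)}dt=\int_0^\infty\Big(\frac{\eta(st)}{\eta(t)}-1\Big)dt\ge\Big(\frac1s-1\Big)\int_0^\infty\log\eta>0.$$

The remaining factor of $Y$ is

$$\frac\zeta{(\zeta-1)^2+1}=\frac{s(1+i)}{2(1-s)(1-is)},$$

whose argument lies in $(\pi/4,\pi/2)$. Hence $Y\neq0$ and $\arg Y\in(-3\pi/4,\pi/2)$.

**The ray $s\ge1$.** Let $w$ solve

$$w''+w=e^{-t}(1/\eta)',\qquad w(0)=0,\quad w'(0)=1.$$

Because $Z(1\pm i)=0$,

$$w(t)=-\int_t^\infty\sin(t-u)e^{-u}(1/\eta)'(u)\,du=O(e^{-2t}).$$

Transforming the differential equation gives $Y(\zeta)=\hat w(\zeta-1)$.

Now multiply the differential equation by $\sin t$, use $e^{-t}\sin t=(\eta-1)/B$, and integrate:

$$w'\sin t-w\cos t=-\frac1B\Big(\log\eta+\frac1\eta-1\Big).$$

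The right side vanishes at multiples of $\pi$ and is negative elsewhere. So $w$ vanishes at multiples of $\pi$, and $m=w/\sin t$ is smooth and strictly decreasing. Its values at odd multiples of $\pi/2$ show that $m=O(e^{-2t})$.

With $\alpha=s-1$, integration by parts gives

$$-\mathrm{Im}\,Y=\int_0^\infty(-m'(\tau))M(\tau)\,d\tau,\qquad M(\tau)=\frac12\int_0^\tau e^{-\alpha t}\big[\cos\alpha t-\cos(2+\alpha)t\big]dt.$$

It remains to prove that $M(\tau)>0$ for $\tau>0$. This is clear for $\alpha=0$. For $\alpha>0$, rescaling reduces it to

$$C_1(\tau)>C_\beta(\tau)\quad(\beta>1,\ \tau>0),\qquad C_\beta(\tau)=\int_0^\tau e^{-t}\cos\beta t\,dt.\tag{26}$$

*Let $1\le\beta\le2$.* With $\kappa=1/\beta$,

$$-\partial_\beta C_\beta=\beta^{-2}\int_0^{\beta\tau}ue^{-\kappa u}\sin u\,du.$$

The lobes of the integrand alternate in sign, starting with a positive one. Their areas are proportional to $e^{-\kappa j\pi}(\bar u+j\pi)$ for $j\ge0$, where

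$$\bar u=\frac{2\kappa}{1+\kappa^2}+\frac\pi{1+e^{\kappa\pi}}$$

is the mean of $u$ under the weight $e^{-\kappa u}\sin u$ on $[0,\pi]$. This mean decreases in $\kappa$ and exceeds 1 at $\kappa=1$. Successive areas thus have ratio at most $e^{-\pi/2}(1+\pi)<1$. Hence $\partial_\beta C_\beta<0$, which gives (26) for $1<\beta\le2$.

*Let $\beta>2$,* and put $\tau_0=\pi/2\beta$. For $\tau\le\tau_0$, (26) follows by comparing integrands. The maximum of $C_\beta$ is attained at $\tau_0$, and

$$C_\beta(\tau_0)\le C_2(\pi/4)=\tfrac15(1+2e^{-\pi/4})<0.4.$$

The function $C_1$ increases up to $\pi/2$ and afterwards stays at or above $\frac12(1-e^{-3\pi/2})>0.4$. This proves (26) for $\tau>\tau_0$ as well.

Hence $\mathrm{Im}\,Y<0$ for $s\ge1$, which completes the proof.

## Appendix B. The linearized equation at the LIF

Put $k=h_0(1+\varphi)$ in the first component of $\mathcal F$ and divide by $h_0$. The derivative at $\varphi=0$ is $\mathrm{Id}-K+\Pi$, where $K$ has the kernel

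$$g_0(x)\,\mathcal I_\Gamma[1/G_0](x+y)\,g_0(y).$$

By Cauchy's theorem this kernel does not depend on $\sigma$, as long as $S(\sigma,\phi)$ contains no zero of $G_0$. Rescaled to the interval $[0,1]$, it becomes

$$e^{L^2(x^2+y^2)/2}\,\mathcal I_\Gamma[1/\tilde G]\big(L(x+y)\big),\qquad\tilde G(z)=\int_0^1e^{L^2t^2/2-Lzt}dt.$$

For complex $L$ near any positive value and for large $\sigma$, integration by parts shows that $Lz\tilde G(z)$ is close to 1 on $S(\sigma,\phi)$. So $K$ is an analytic family of compact operators on $L^2(0,1)$, defined in a connected neighborhood of the positive $L$-axis.

For real $L>0$ and $z\in S(0,\phi)$, we have $|1-e^{-Lz}|\ge1-e^{-L\,\mathrm{Re}\,z}$ and $|z|\cos\phi\le\mathrm{Re}\,z$. Hence

$$|\tilde G(z)|\ge\big(\cos\phi+1-e^{L^2/2}\big)\int_0^1e^{-Lt\,\mathrm{Re}\,z}dt.$$

For small $L$ we may therefore take $\sigma=0$, and $1/\tilde G=O(1+|z|)$ uniformly. As $L\to0$, we have $\tilde G\to1$ pointwise, so the kernel tends uniformly to $\mathcal I_\Gamma[1](0)=1$. Thus $K\to\Pi$, and $\mathrm{Id}-K+\Pi$ is invertible for all small $L$.

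The analytic Fredholm theorem (Reed and Simon, 1980, Theorem VI.14) states that the identity minus an analytic compact family on a connected domain is either nowhere invertible or invertible outside a discrete set. So $\mathrm{Id}-K+\Pi$ is invertible on $L^2$ for all but finitely many $L$ in each bounded interval. For these $L$ it is injective on $C^1$. Since $K-\Pi$ is compact on $C^1$, it is invertible there too.
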